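\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Assumption}[theorem]{Assumption}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\step}[1]{\smallskip\noindent\textbf{\textit{#1}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\av}{\operatorname{av}_j}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\xx}{\mathsf{x}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Long-horizon optimal harvesting of mean-field SPDEs with jumps: explicit controls and the exact horizon of the mean-field approximation}
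\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve, asymptotically in the horizon $T$, the \textit{partial information} harvesting problem with logarithmic utility for a linear mean-field stochastic partial differential equation with jumps, and for the system of $n$ interacting equations that it is meant to describe. The coefficients are bounded and independent of time, the interaction and the Brownian coefficient are bounded away from zero, the information flow is stationary, and there is no terminal reward. We first expand both values as $n,T\to\infty$ at arbitrary relative speeds, and give explicit decentralized controls that attain the expansion to any prescribed accuracy. The two values per unit time agree in the limit if and only if $T=o(\tau_n)$. Here $\tau_n$ is of order $n^{\mu-1}$, $n/\log n$ or $n$ according as a tail exponent $\mu>1$ of the equation is smaller than, equal to or larger than $2$. We then show that, for $T$ of order $\tau_n$, the total population under every nearly optimal control is driven in the limit by a common noise. For $\mu<2$ this noise is $\mu$-stable, even if the equations have no jumps. We compute the constants in closed form for constant coefficients and Brownian noise.
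\end{abstract}

\section{Introduction}

\subsection{A motivating example}

Dumitrescu, {\O}ksendal and Sulem \cite{DOS} base their theory of controlled mean-field SPDEs on an \textbf{optimal harvesting} problem. A fish density $Y(t,x)$ in a lake $D$, harvested at rate $u(t,x)$, vanishes on $\partial D$ and solves
\begin{equation}\label{mf}
dY=\Big[\tfrac12\Delta Y+aY+b\,\E[Y]-uY\Big]dt+\sigma Y\,dW_t+\int_{\R^*}\theta(x,e)Y\,\tilde N(dt,de),\quad Y(0)=y_0
\end{equation}
(with $a=0$ in \cite{DOS}). The term $\E[Y]$ stands for an average over a large system. We take this system to consist of $n$ lakes that share their recruits:
\begin{equation}\label{ps}
dy^j=\Big[\tfrac12\Delta y^j+ay^j+\frac bn\sum_{l=1}^ny^l-u^jy^j\Big]dt+\sigma y^j\,dW^j_t+\int_{\R^*}\theta(x,e)y^j\,\tilde N^j(dt,de),
\end{equation}
with $y^j(0)=y_0$. The noises of different lakes are independent. (The heuristic system in \cite{DOS} is written with a single noise, in which case its components coincide.) A manager with partial information maximizes
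$$
J_\infty(u)=\E\int_0^T\!\!\int_D\log(uY)\,dx\,dt,\qquad\text{or}\qquad
J_n(u)=\frac1n\sum_{j=1}^n\E\int_0^T\!\!\int_D\log(u^jy^j)\,dx\,dt .
$$
Let $V_\infty(T)$ and $V_n(T)$ be the values.

Under full information, the maximum principle of \cite{DOS} gives the relation $u=1/(Yp)$, where $p$ solves a backward SPDE. Two questions remain. What should a manager with partial information do? And over how long a planning period does \eqref{mf} say correctly what can be obtained from \eqref{ps}? We answer both for large $T$, under Assumption \ref{As} (in particular, time-independent coefficients with $\inf b>0$ and $\inf\sigma>0$) and for stationary information flows. Our main result is that, as $n,T\to\infty$,
\begin{equation}\label{intro}
V_\infty(T)-V_n(T)=c_*\frac{T^2}{\tau_n}+o\Big(T+\frac{T^2}{\tau_n}\Big),\qquad
\tau_n\sim\begin{cases}n^{\mu-1},&1<\mu<2,\\ n/\log n,&\mu=2,\\ n,&\mu>2.\end{cases}
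\end{equation}
Here $\mu$ is the zero of a moment Lyapunov function of one lake, and $c_*>0$ does not depend on the information. Every power of $n$ in $(0,1]$ occurs.

Maximum principles for more general McKean--Vlasov reaction-diffusion equations are now available \cite{SS}, and so is quantitative propagation of chaos for mean-field SPDEs \cite{HLY}. The convergence of $n$-particle control problems on a fixed horizon is studied in \cite{La,CDJS,DDJ} and, in Hilbert spaces, in \cite{dF}. The long-run value of delayed information in an investment model is computed in \cite{Do}.

Without space, jumps and control, \eqref{ps} is the model of Bouchaud and M\'ezard \cite{BM}. Medo \cite{Me} found by second moment computations that its mean-field description breaks down at times of order $n$ when $\mu>2$, and left the case $\mu\le2$ open. Anomalous powers of $n$ are anticipated in the physics literature: see \cite{VLP} for finite-size corrections to Lyapunov exponents, and \cite{MSB} for a Laplace transform computation of the order $n^{1-\mu}$ of the concentration index of independent Pareto variables. They are related to the Derrida--Hilhorst singularity \cite{DH,GGG}. Macroscopic jumps are derived from heavy-tailed noises in \cite{CMR,X}, whereas the noise terms in \eqref{ps} have moments of all orders.

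We know of no earlier result of the form \eqref{intro} for a control problem. We go beyond the works above in four respects:
(i) we obtain the exact horizon, with the constant in \eqref{intro}, in all three regimes and for SPDEs with space-dependent Brownian and jump coefficients;
(ii) we optimize over all admissible controls, including those that pool the information of all lakes;
(iii) we find asymptotically optimal controls and the price of partial information explicitly;
(iv) for $T=O(\tau_n)$, we identify the limit of every nearly optimal control and of the population under it.
The main tool is a pathwise adjoint field. Paired with the state, it gives an absolutely continuous process, and hence an exact formula for $J_n(u)$. Anticipating adjoint variables are themselves classical, see e.g.\ \cite{DB}.

Section 2 contains the control results and an explicit example. It relies on estimates for the forward system, proved in Section 3, and on the tail of the adjoint field, found in Section 4. The Appendix recalls two facts on positive operators.

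\section{Long-horizon harvesting with partial information for mean-field SPDEs and their particle systems}

\subsection{Framework and formulation of the control problems}

Let $D\subset\R^d$ be a bounded smooth domain. Let $\lambda$ be the principal Dirichlet eigenvalue of $\frac12\Delta+a+b$, with eigenfunction $\varphi>0$ such that $\int_D\varphi^2dx=1$. The Poisson measures have compensator $\nu(de)dt$, with $\int(1\wedge e^2)\nu(de)<\infty$. The following holds throughout.

\begin{Assumption}\label{As}
The functions $a,b,\sigma$ of $x$ are bounded and Borel, with $b_0:=\inf b>0$ and $\sigma_0:=\inf\sigma>0$. The function $\theta$ is Borel, $\inf\theta>-1$ and $|\theta(x,e)|\le C(1\wedge|e|)$. Finally $y_0\in L^2(D)$, $y_0\ge c\varphi$ for some $c>0$, and $\int_Dy_0\varphi\,dx=1$.
\end{Assumption}

The last equality is a normalization. Constants $c,C>0$ never depend on $n$, $T$ or the control.

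The noises are defined for all real times, and $\Fc_t$ is generated by their increments up to time $t$. Negative times do not enter the dynamics and only serve to make the information stationary. We are given a subfiltration of the filtration of $(W,N)$ whose $\sigma$-field at time $t$ is the time shift of its $\sigma$-field at time $0$. Let $\Ec^j_t$ be its copy built on $(W^j,N^j)$. The manager knows $\Ec_t=\bigvee_j\Ec^j_t$. Examples are full information, information delayed by $\delta>0$, observation of the jumps only, and no information.

A control is \textit{admissible} if it is nonnegative, bounded, jointly measurable and $\Ec_t$-adapted. The bound may depend on the control. The linear equations \eqref{mf} and \eqref{ps}, with zero boundary values, then have unique variational solutions. These are positive (Section 3.1), and $J_n(u)\in[-\infty,\infty)$. The value $V_n(T)$ is the supremum of $J_n$ over admissible controls.

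We write $\av$ for $\frac1n\sum_j$, and a bar for the same average. \textit{The case $n=\infty$ denotes the mean-field problem}: there is one lake, and $\av$ means $\E$. We also use the following notation:
\begin{itemize}
\item $\pi(dx)=\varphi^2dx$, $\varpi=|D|\varphi^2$, $\la f,g\ra=\int fg\,d\pi$, and $\|\cdot\|$ is the norm of $L^1(\pi)$;
\item $\Cc$ is the cone of nonnegative, nonzero elements of $L^1(\pi)$;
\item $Af=\varphi^{-1}(\frac12\Delta+a+b-\lambda)(\varphi f)$, the generator of a conservative $\pi$-symmetric diffusion;
\item $\Psi(r)=r-1-\log r$, so that $\Psi\ge0$ and $r\le2\Psi(r)+2$.
\end{itemize}
The fields $z^j_t=e^{-\lambda t}y^j(t)/\varphi$ start from $z_0=y_0/\varphi$, with $\|z_0\|=1$, and solve
\begin{equation}\label{z}
dz^j=\big[(A-b)z^j+b\bar z-u^jz^j\big]dt+\sigma z^jdW^j_t+\int\theta z^j\,\tilde N^j(dt,de).
\end{equation}
Let $U^j_{s,t}$ be the solution operator of \eqref{z} with the terms $b\bar z$ and $u^jz^j$ deleted. Set
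\begin{equation}\label{etaxi}
\eta^j_t=\int_{-\infty}^tU^j_{s,t}b\,ds,\qquad
\hat\eta^j_t=\E[\eta^j_t\,|\,\Ec^j_t],\qquad
\xi^j_t=\int_t^\infty(U^j_{t,s})^*b\,ds .
\end{equation}
Thus $\eta$ is the stationary state of an unharvested lake when $\bar z=1$. By independence, $\hat\eta^j_t=\E[\eta^j_t|\Ec_t]$. The \textit{adjoint field} $\xi_t(x)$ counts the future recruits due to a unit of population at $(t,x)$. The $\xi^j_t$ are i.i.d.\ and independent of $\Fc_t$. We drop $j$ when one lake is meant. The next lemma is proved in Section 3.1.

\begin{lemma}\label{mom}
{\rm (i)} For each $\beta\ge1$ there is $\Lambda(\beta)\in\R$ such that
$$c_\beta e^{t\Lambda(\beta)}\|z\|^\beta\le\E\|U_{0,t}z\|^\beta\le C_\beta e^{t\Lambda(\beta)}\|z\|^\beta,\qquad t\ge0,\ z\in\Cc .$$
The function $\Lambda$ has a unique zero $\mu\in(1,\infty)$ and is negative on $[1,\mu)$.

{\rm (ii)} The fields $\xi_0$ and $\eta_0$ have the same law. For a.e.\ $x$, $\E\,\xi_0(x)=1$ and $\E\,\xi_0(x)^\beta\le C_\beta$ for every real $\beta<\mu$.
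\end{lemma}

Put $\alpha=\mu\wedge2$ and
$$
\omega(s)=\begin{cases}s^{\alpha-1},&\mu\ne2,\\ s\,(1+\log^+(1/s)),&\mu=2,\end{cases}
\qquad\tau_n=\frac1{\omega(1/n)},\qquad\tau_\infty=\infty .
$$
The function $\omega$ is increasing, submultiplicative and concave on $[0,1]$, and $1\wedge s\le\omega(s)\le1+s$. Our results involve the quantities
\begin{align}
\gamma&=\lim_{n\to\infty}\tau_n\,\E\Big[\la\xi_0-1,b\ra\big(1-e^{-\la\xi_0,\eta_0\ra/n}\big)\Big],\label{gamma}\\
I&=\frac1{|D|}\int_D\E\log\frac{\hat\eta_0(x)}{\eta_0(x)}\,dx,\qquad
\Phi(T)=\frac{\lambda T}2-\log T-\frac1{|D|}\int_D\log(|D|\varphi)\,dx .\nonumber
\end{align}
We show in Section 4 that $\gamma$ exists and lies in $(0,\infty)$. The number $I$ is the \textit{price of partial information}. It lies in $[0,\infty)$ by Lemma \ref{mom} and Jensen's inequality, and it vanishes under full information.

\subsection{A verification identity based on the pathwise adjoint}

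Fix an admissible control, and let $M_t=\|\bar z_t\|$ and $w^j_t=z^j_t/M_t$. For finite $n$ and $q\in i\R$, define
\begin{align*}
R_t&=\av\la\xi^j_t,w^j_t\ra,& p^j_t(x)&=\E\big[\xi^j_t(x)/R_t\,\big|\,\Fc_t\big],\\
B_t(q)&=\E\big[\la\bar\xi_t-1,b\bar w_t\ra R_t^{q-1}\,\big|\,\Fc_t\big],&
\chi_t&=\E\big[|R_t^{-2}-1|^{\beta_0'}\,\big|\,\Fc_t\big]^{1/\beta_0'},
\end{align*}
where $\beta_0\in(1,\alpha)$ is fixed and $\beta_0'$ is its conjugate exponent. For $n=\infty$, set $R=p=1$ and $B=\chi=0$. In both cases let
$$Z_t=M_tR_t,\qquad f_t=\av\la p^j_t,u^j_tw^j_t\ra .$$
Since $\av\|w^j_t\|=1$, we have $\E[R_t|\Fc_t]=1$ and $\av\la p^j_t,w^j_t\ra=1$. Lemma \ref{mom} and the inequalities of Jensen and H\"older give
\begin{equation}\label{basic}
\E[R_t^\beta|\Fc_t]\le C_\beta\ \ (\beta<\mu),\qquad c\le p^j_t\le C,\qquad|p^j_t-1|\le C\chi_t,\qquad\chi_t\le C .
\end{equation}
For the lower bound, note that $\log p^j_t(x)\ge\E\log\xi_0(x)-\log\E[R_t|\Fc_t]$.

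Finally, we average over all variables with the probability measure
$$\MM[F]=\frac1{|D|T}\,\E\,\av\int_0^T\!\!\int_DF^j_t(x)\,dx\,dt .$$
The law of $(\varpi,\eta,\hat\eta)$ under $\MM$ does not depend on $n$ or $T$.

\begin{lemma}[Verification identity]\label{ver}
Let $v^j_t=(T-t)\varpi u^j_t$ and $X^j_t=v^j_tw^j_tp^j_t$. Then
\begin{equation}\label{id}
\frac{J_n(u)}{|D|T}=\Phi(T)-\MM[\Psi(X)]+\frac1T\int_0^T(T-t)\,\E B_t(0)\,dt-\MM[\log(pR)]+\E\log R_0 .
\end{equation}
\end{lemma}

\dproof
Let $n<\infty$ and $g^j=b\bar z-u^jz^j$. By variation of constants (see \eqref{duh}) and \eqref{etaxi},
\begin{align*}
\la\xi^j_t,z^j_t\ra&=\int_t^\infty\la b,U^j_{0,s}z_0\ra ds+\int_0^t\!\int_t^\infty\la b,U^j_{r,s}g^j_r\ra\,ds\,dr\\
&=\la\xi^j_0,z_0\ra+\int_0^t\la\xi^j_r,g^j_r\ra dr-\int_0^t\la b,z^j_s\ra ds .
\end{align*}
Fubini's theorem applies because $\E\la\xi^j_r,|g^j_r|\ra=\E\|g^j_r\|$. Averaging over $j$, we see that $Z$ has an absolutely continuous version, with
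\begin{equation}\label{Zdot}
\frac{Z_t'}{Z_t}=\frac{\la\bar\xi_t-1,b\bar w_t\ra-\av\la\xi^j_t,u^j_tw^j_t\ra}{R_t}.
\end{equation}
The right side is integrable on $[0,T]\times\Omega$ by \eqref{basic} and H\"older's inequality. Hence $Z$ does not vanish, and
$$\E\log Z_t=\E\log R_0+\int_0^t\E[B_s(0)-f_s]\,ds .$$
For $n=\infty$ this also holds, because then $M_t'=-f_tM_t$. Now
$$\log(uy)=\log X-\log(T-t)-\log(|D|\varphi)+\lambda t+\log Z_t-\log(pR),$$
and
\begin{equation}\label{MX}
\MM[X]=\frac1T\int_0^T(T-t)\,\E f_t\,dt .
\end{equation}
Apply $\MM$ to $\log(uy)$, and use $\log X-X=-\Psi(X)-1$ and $\int_0^T(1+\log(T-t))dt=T\log T$.
\fproof

To evaluate the terms of \eqref{id} we measure the distance to equilibrium by
$$\dd_t=\E\,\av\|w^j_t-\eta^j_t\|\le2 .$$
The following two propositions are proved in Sections 3.2 and 4.2.

\begin{proposition}[Relaxation]\label{relax}
For every $\eps>0$ there are $S,n_0,\delta_0>0$ such that, for all $n_0\le n\le\infty$, all admissible controls and all $t\ge S$,
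$$\E\int_{t-S}^tf_s\,ds\le\delta_0\quad\Longrightarrow\quad\dd_t\le\eps .$$
\end{proposition}

\begin{proposition}[Finite-size drift]\label{drift}
Let $q\in i\R$ and $n<\infty$. Then $\tau_n|B_t(q)|\le C_q$. Along any sequence of systems, controls and times with $n\to\infty$ and $\dd_t\to0$,
$$R_t\to1\qquad\text{and}\qquad\tau_nB_t(q)\to-\gamma\,\frac{\Gamma(\alpha-q)}{\Gamma(1-q)}\qquad\text{in }L^1(P).$$
\end{proposition}

In the rest of Section 2, limits are taken along an arbitrary sequence with $T\to\infty$ and $n\to\infty$, the value $n=\infty$ being allowed.

\begin{lemma}\label{slow}
Suppose that the controls satisfy $\MM[X]=o(T)$. Then
\begin{equation}\label{eq}
\frac1T\int_0^T(\dd_t+\E\chi_t)\,dt\to0,\qquad\MM\big[\varpi|wp-\eta|\big]\to0,\qquad\frac{wp}\eta\to1\ \text{ in }\MM\text{-measure},
\end{equation}
and
\begin{equation}\label{id2}
\frac{J_n(u)}{|D|T}=\Phi(T)-\MM[\Psi(X)]-\frac{\Gamma(\alpha)\gamma T}{2\tau_n}+o\Big(1+\frac T{\tau_n}\Big).
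\end{equation}
\end{lemma}

\dproof
By \eqref{MX}, $\int_0^{sT}\E f_t\,dt=o(T)$ for each $s<1$. So, for fixed $S$ and $\delta_0$, the hypothesis of Proposition \ref{relax} fails only on a set of $t\in[S,sT]$ of measure $o(T)$. Hence the time average of $\dd_t$ tends to $0$. By Proposition \ref{drift} and \eqref{basic}, so do the time averages of $\E\chi_t$, of $\E|\log R_t|$ and, for finite $n$, of $\E|\tau_nB_t(0)+\Gamma(\alpha)\gamma|$.

It follows that $\MM[\log(pR)]\to0$ and
$$\MM[\varpi|wp-\eta|]\le\frac1T\int_0^T(C\,\E\chi_t+\dd_t)\,dt\to0.$$
The convergence in measure follows since $\varpi\eta$ is positive and has a fixed law. Finally $\E\log R_0\to0$ by the law of large numbers and \eqref{basic}. Insert these limits in \eqref{id}.
\fproof

\subsection{The value and explicit asymptotically optimal controls}

\begin{theorem}[Value and horizon of the mean-field approximation]\label{main}
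Let Assumption \ref{As} hold, and let the information flow be stationary as in Section 2.1. Let $n,T\to\infty$, with $n=\infty$ allowed.
\begin{itemize}
\item[(i)] The value satisfies
\begin{equation}\label{value}
\frac{V_n(T)}{|D|T}=\Phi(T)-I-\frac{\Gamma(\alpha)\gamma}{2}\,\frac T{\tau_n}+o\Big(1+\frac T{\tau_n}\Big).
\end{equation}
In particular \eqref{intro} holds with $c_*=|D|\Gamma(\alpha)\gamma/2$, and
$$\frac{V_\infty(T)-V_n(T)}T\to0\quad\text{if and only if}\quad\frac T{\tau_n}\to0 .$$
\item[(ii)] For fixed $K\ge1$, the decentralized control
\begin{equation}\label{uK}
u^{K,j}(t,x)=\frac1{T+1-t}\,\min\Big\{K,\ \frac1{|D|\,\varphi(x)^2\,\hat\eta^j_t(x)}\Big\}
\end{equation}
satisfies $V_n(T)-J_n(u^K)\le|D|T\,\big(\eps_K+o(1+T/\tau_n)\big)$. Here $\eps_K=\MM[\Psi(1\wedge K\varpi\hat\eta)]$ does not depend on $n$ or $T$, and $\eps_K\to0$ as $K\to\infty$.
\end{itemize}
\end{theorem}

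\dproof
\step{I. Lower bound.}
Take $u=u^K\le K$, and put $v_K=\min\{K\varpi,1/\hat\eta\}$. Then $X=\frac{T-t}{T+1-t}\,v_Kwp$ and $\MM[X]\le K$, so Lemma \ref{slow} applies. Since $v_K\le K\varpi$, \eqref{eq} gives $\MM[X]\to\MM[v_K\eta]$.

By Lemma \ref{neg} below, $\MM[1/w]\le C_K$. So $\log^+(\eta/wp)$ is uniformly integrable, and its mean tends to $0$. The time average of $\log\frac{T-t}{T+1-t}$ tends to $0$ as well. Therefore
$$\limsup\MM[\Psi(X)]\le\MM[\Psi(v_K\eta)]=I+\MM[\Psi(v_K\hat\eta)]=I+\eps_K ,$$
where we used $\MM[v_K\eta]=\MM[v_K\hat\eta]$. As $\log(\varpi\hat\eta)$ is integrable, $\eps_K\to0$ by dominated convergence. With \eqref{id2}, this proves ``$\ge$'' in \eqref{value}. It also shows that (ii) follows from (i).

\step{II. Upper bound.}
Take controls with $J_n(u)\ge V_n(T)-o(T)$. By Step I, \eqref{id}, \eqref{basic} and the bound $\tau_n|B_t(0)|\le C$,
$$\MM[\Psi(X)]\le C(1+T/\tau_n)=o(T).$$
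Hence $\MM[X]=o(T)$, and Lemma \ref{slow} applies. It remains to bound $\MM[\Psi(X)]$ from below.

First, $\log^+(wp/\eta)\le\log^+(\varpi wp)+|\log(\varpi\eta)|$ and $\MM[\varpi wp]=1$. So the left side is uniformly integrable, and $\MM[\log^+(wp/\eta)]\to0$.

Next, let $\eta'=\min\{wp,\eta\}$ and $\hat\eta'_t=\E[\eta'_t|\Ec_t]$. The variable $(\eta-\eta')/\hat\eta$ tends to $0$ in measure and is dominated by $\eta/\hat\eta$, which has a fixed integrable law. Thus
$$\MM[1-\hat\eta'/\hat\eta]=\MM[(\eta-\eta')/\hat\eta]\to0 .$$
Choose $\eps\to0$ so slowly that $G=\{\hat\eta'\ge(1-\eps)\hat\eta\}$ satisfies $\MM(G)\to1$. For fixed $(t,j,x)$, both $G$ and $v$ are $\Ec_t$-measurable. Hence
$$\MM[1_GX]\ge\MM[1_Gv\eta']=\MM[1_Gv\hat\eta']\ge\MM[1_G(1-\eps)v\hat\eta].$$
Moreover,
$$-\log X\ge-\log\big((1-\eps)v\hat\eta\big)+\log(1-\eps)+\log(\hat\eta/\eta)-\log^+(wp/\eta).$$
We integrate over $G$ and use $\Psi\ge0$ outside $G$:
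\begin{equation}\label{lsc}
\MM[\Psi(X)]\ge\MM\big[1_G\Psi((1-\eps)v\hat\eta)\big]+I-o(1)\ge I+\MM\big[1\wedge\Psi(v\hat\eta)\big]-o(1).
\end{equation}
The last step holds because $1\wedge\Psi(r)$ is uniformly continuous in $\log r$. With \eqref{id2}, this proves ``$\le$'' in \eqref{value}.
\fproof

The first factor in \eqref{uK} is Merton's logarithmic consumption rule \cite{Mer}. The second is a partial information form of $u=1/(Yp)$, with the adjoint made explicit. The criterion of \cite{DOS} also contains a linear terminal reward. If $\lambda\le0$ and the terminal price is bounded, that reward is $O(1)$ uniformly in $n$, $T$ and $u$, and our theorems hold unchanged with it. We do not treat a terminal reward when $\lambda>0$.

\subsection{A necessary condition for near-optimality and the limit population}

Let $(S_t)$ be the L\'evy process without negative jumps such that $\E e^{-rS_t}=e^{\gamma tr^\alpha}$ for $r\ge0$. It is $\mu$-stable if $\mu<2$, and a Brownian motion of variance $2\gamma t$ if $\mu\ge2$. Let $\mathcal{Y}$ solve $d\mathcal{Y}_t=\mathcal{Y}_{t-}dS_t$, $\mathcal{Y}_0=1$. Then $\log\mathcal{Y}$ is a L\'evy process, and
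\begin{equation}\label{psi}
\E\,\mathcal{Y}_t^q=e^{-t\psi(q)},\qquad\psi(q)=\gamma\,\frac{q\,\Gamma(\alpha-q)}{\Gamma(1-q)},\qquad q\in i\R .
\end{equation}
For $\alpha=2$ this is clear. For $\alpha<2$ the L\'evy measure is $\gamma\,r^{-1-\alpha}dr/\Gamma(-\alpha)$, and two integrations by parts give
$$\int_0^\infty\big((1+r)^q-1-qr\big)r^{-1-\alpha}dr=-\frac{q\,\Gamma(-\alpha)\Gamma(\alpha-q)}{\Gamma(1-q)}.$$
Recall that $M_t=e^{-\lambda t}\av\int_Dy^j(t,x)\varphi(x)dx$.

\begin{theorem}[Nearly optimal controls up to the critical horizon]\label{nec}
In the setting of Theorem \ref{main}, suppose that $T/\tau_n\to\vartheta\in[0,\infty)$. Consider any admissible controls with $J_n(u)\ge V_n(T)-o(T)$. Then:
\begin{itemize}
\item[(i)] $(T-t)\,|D|\varphi^2\,\hat\eta^j_t\,u^j_t\to1$ in $\MM$-measure;
\item[(ii)] $(M_{sT})_{0\le s<1}$ converges in finite-dimensional distributions to $\big((1-s)\mathcal{Y}_{\vartheta s}\big)_{0\le s<1}$;
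\item[(iii)] for each $s\in(0,1)$, $\av\|z^j_{sT}-M_{sT}\,\eta^j_{sT}\|\to0$ in probability.
\end{itemize}
\end{theorem}

So the lakes are asymptotically independent profiles $\eta^j$ multiplied by one common factor. This factor is deterministic exactly when $\vartheta=0$.

\medskip
\dproof
By Step II above, Lemma \ref{slow} applies. Comparing \eqref{id2} with \eqref{value} gives $\MM[\Psi(X)]\to I$, and then \eqref{lsc} gives (i).

By (i) and \eqref{eq}, $X\hat\eta/\eta\to1$ in measure. Since $I=\MM[\Psi(\eta/\hat\eta)]$, Scheff\'e's lemma shows that $\Psi(X)$ is uniformly integrable. Then so is $X$, and $\MM|X-\eta/\hat\eta|\to0$. The average of $X^j_t(x)$ over $j$ and $x$ is $(T-t)f_t$. The same average of $\eta/\hat\eta$ tends to $1$ in $L^1(P)$, by the law of large numbers. Hence
\begin{equation}\label{f}
\E\int_0^{sT}\Big|f_t-\frac1{T-t}\Big|\,dt\to0\qquad\text{for all }s<1 .
\end{equation}
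Proposition \ref{relax} now gives $\dd_{sT}\to0$ for each $s\in(0,1)$. Thus $R_{sT}\to1$ in probability, and this is also true for $s=0$.

For $n=\infty$, (ii) follows from \eqref{f} and $M'=-fM$. Let $n<\infty$ and $q\in i\R$. We have $|R^{q-1}-R^{-1}|\le|q|\,|R^{-2}-1|$ and $\av\|u^jw^j\|\le Cf$. So \eqref{Zdot} and H\"older's inequality give
$$\E\big[(Z^q_t)'\,\big|\,\Fc_t\big]=qM_t^q\big(B_t(q)-f_t+O(f_t\chi_t)\big).$$
By \eqref{eq} and \eqref{f}, $\E\int_0^{sT}f_t\chi_t\,dt\to0$. By \eqref{eq} and Proposition \ref{drift}, the time average of $\E|\tau_nqB_t(q)+\psi(q)|$ tends to $0$.

Fix $s_0\in[0,1)$ and $\Fc_{s_0T}$-measurable variables $\Xi$ with $|\Xi|\le1$. Put $m(s)=\E[\Xi M^q_{sT}]$, so that $m(s)=\E[\Xi Z^q_{sT}]+o(1)$. Integrating in time, we get
$$m(s)=m(s_0)-\int_{s_0}^s\Big(\vartheta\psi(q)+\frac q{1-r}\Big)m(r)\,dr+o(1),\qquad s_0\le s<1,$$
with an error that is locally bounded and tends to $0$ pointwise. By Gronwall's lemma,
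$$m(s)=m(s_0)\,e^{-\vartheta(s-s_0)\psi(q)}\Big(\frac{1-s}{1-s_0}\Big)^q+o(1).$$
Induction on the number of times identifies the limit of the joint characteristic function of the variables $\log M_{sT}$. By \eqref{psi}, this proves (ii). Finally, (iii) follows from $\dd_{sT}\to0$ and the tightness of $M_{sT}$.
\fproof

\subsection{Application to delayed information and constant coefficients}

If the information is delayed by $\delta$, then $\E U_{s,t}=e^{(t-s)(A-b)}$ gives
$$\hat\eta_t=1+e^{\delta(A-b)}(\eta_{t-\delta}-1).$$
Suppose moreover that $b$ and $\sigma$ are constant and $\theta=0$, and set $\kappa=2b/\sigma^2$. Then $U_{0,t}1=\exp(\sigma W_t-(b+\sigma^2/2)t)$. So $\Lambda(\beta)=\frac12\sigma^2\beta(\beta-1)-b\beta$ and $\mu=1+\kappa$. The fields $\xi_0,\eta_0$ are constant in $x$. By Dufresne's identity \cite{Du}, each has the law of $\kappa/\mathcal{G}$, where $\mathcal{G}$ is a gamma variable of shape $1+\kappa$. Their density is therefore asymptotic to $\kappa^{1+\kappa}r^{-2-\kappa}/\Gamma(1+\kappa)$ as $r\to\infty$, and $\E\eta_0^\kappa=\kappa^\kappa/\Gamma(1+\kappa)$. For $\kappa>1$ their variance is $1/(\kappa-1)$. Inserting this in \eqref{gamma}, we obtain the following.

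\begin{theorem}
Let $b,\sigma$ be constant and $\theta=0$. For every stationary information flow, if $n,T\to\infty$ with $\liminf T/\tau_n>0$, then
$$
V_\infty(T)-V_n(T)\sim\frac{b\,|D|\,T^2}2\times
\begin{cases}
\dfrac{\kappa^{2\kappa}\,\Gamma(1-\kappa)}{\Gamma(1+\kappa)}\;n^{-\kappa},&\kappa<1,\\[3mm]
n^{-1}\log n,&\kappa=1,\\[1mm]
(\kappa-1)^{-1}\,n^{-1},&\kappa>1 .
\end{cases}
$$
The price of a delay $\delta$ is $I=\E\log\big(e^{-b\delta}+(1-e^{-b\delta})\,\mathcal{G}/\kappa\big)$.
\end{theorem}

\section{Moments and relaxation of the forward system with L\'evy noise}

\subsection{The linear flow}

Let $(\xx_r)$ be the stationary diffusion with generator $A$, on an auxiliary space with expectation $\mathsf{E}$. Its transition density $k_t$ is described in the Appendix. For a fixed path, let $\mathfrak{e}_{s,t}$ solve
$$d\mathfrak{e}_{s,t}=\mathfrak{e}_{s,t-}\Big(-b(\xx_t)dt+\sigma(\xx_t)dW_t+\int\theta(\xx_t,e)\tilde N(dt,de)\Big),\qquad\mathfrak{e}_{s,s}=1 .$$
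By Assumption \ref{As}, $\mathfrak{e}_{s,t}>0$ and $\E\,\mathfrak{e}_{s,t}^\beta\le e^{C_\beta(t-s)}$ for all real $\beta$, uniformly in the path. We have the Feynman--Kac formula
\begin{equation}\label{FK}
U_{s,t}z(x)=\mathsf{E}\big[z(\xx_s)\,\mathfrak{e}_{s,t}\,\big|\,\xx_t=x\big],
\end{equation}
since by the Markov property the right side solves the equation in mild form. So $U_{s,t}$ has the positive kernel $k_{t-s}(x,x')\,\mathsf{E}[\mathfrak{e}_{s,t}|\xx_s=x',\xx_t=x]$ with respect to $\pi$. In particular $U_{0,1}$ is a.s.\ Hilbert--Schmidt on $L^2(\pi)$. Also $U_{r,t}=U_{s,t}U_{r,s}$, the operators on disjoint time intervals are independent, and $\E U_{s,t}=e^{(t-s)(A-b)}$.

Inserting the factor $\exp(-\int_s^tu^j(r,\xx_r)dr)$ in \eqref{FK} gives the flow $U^{j,u}$ with harvesting. Variation of constants yields
\begin{equation}\label{duh}
z^j_t=U^j_{0,t}z_0+\int_0^tU^j_{s,t}(b\bar z_s-u^j_sz^j_s)\,ds=U^{j,u}_{0,t}z_0+\int_0^tU^{j,u}_{s,t}\,b\bar z_s\,ds .
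\end{equation}
Iterating the second form shows that $z$ is positive and decreases when $u$ increases.

Jensen's inequality in \eqref{FK} and the bounds \eqref{iu} give, for real $\beta$ and $z,g\in\Cc$,
\begin{align}
&\E\|U_{0,t}z\|^\beta\le e^{C_\beta t}\|z\|^\beta,&&\E\,(U_{0,t}1)(x)^\beta\le e^{C_\beta t},&&t\ge0,\label{m1}\\
&\E\,(U_{0,t}z)(x)^\beta\le C_\beta\|z\|^\beta,&&\E\la g,U_{0,t}z\ra^\beta\asymp\|g\|^\beta\|z\|^\beta,&&1\le t\le2 .\label{m2}
\end{align}
Here $\asymp$ means that the ratio lies between two positive constants depending on $\beta$. The lower bound follows from the upper bound for $-\beta$.

\medskip\noindent{Proof of Lemma \ref{mom}.}\quad
(i) Let $m(t)=\E\la1,U_{0,t}1\ra^\beta$. Apply \eqref{m2} to the middle factor of $U_{s+1,s+t+1}U_{s,s+1}U_{0,s}$. This gives $m(s+t+1)\asymp m(s)m(t)$, and hence $m(s+t)\asymp m(s)m(t)$. By Fekete's lemma in both directions, $m(t)\asymp e^{t\Lambda(\beta)}$ for some $\Lambda(\beta)$. A general $z$ is handled by \eqref{m2} on the first unit interval, or by \eqref{m1} if $t\le1$.

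The function $\Lambda$ is convex by H\"older's inequality, and $\Lambda(1)\le-b_0$. Adding a drift $h>0$ to $W$ multiplies $U_{0,t}$ by at least $e^{h\sigma_0t}$, and $\E\log\|U_{0,t}1\|\ge-Ct$ by \eqref{m1}. So the Cameron--Martin formula and Jensen's inequality give
$$\Lambda(\beta)\ge\beta(h\sigma_0-C)-h^2/2 .$$
Thus $\Lambda(\beta)\to\infty$ as $\beta\to\infty$, and the claims on $\mu$ follow.

(ii) The diffusion is reversible, and the law of the noise is invariant under time reversal. So $(U^*_{0,s})_{s>0}$ has the law of $(U_{-s,0})_{s>0}$, and $\xi_0$ has the law of $\eta_0$. Since $A1=0$, we have $\E\eta_0=(b-A)^{-1}b=1$.

For $1\le\beta<\mu$, (i), \eqref{m1} and \eqref{m2} bound the $L^\beta(P)$ norm of $U_{-s,0}b(x)$ by $Ce^{s\Lambda(\beta)/\beta}$, which is integrable in $s$. For $\beta<0$, use $\eta_0\ge b_0\int_0^1U_{-s,0}1\,ds$ and \eqref{m1}.
\fproof

\begin{lemma}\label{neg}
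If $u\le K$, then $\E[1/w^j_t(x)]\le C_K$ for all $n\le\infty$, all $t$ and a.e.\ $x$.
\end{lemma}

\dproof
The process $\int dM/M_-$ has a nonpositive drift, and its martingale part has a bracket growing at a bounded rate. So $\E(M_t/M_s)^2\le C$ for $0\le t-s\le2$. For $t\ge2$, \eqref{duh} gives $z^j_t\ge e^{-2K}b_0\int_{t-2}^{t-1}U^j_{s,t}\bar z_s\,ds$. By Jensen's inequality,
$$\frac1{w^j_t(x)}\le\frac{e^{2K}}{b_0}\int_{t-2}^{t-1}\frac{M_t}{M_s}\,\frac{ds}{(U^j_{s,t}\bar w_s)(x)} .$$
Conclude by the Cauchy--Schwarz inequality and \eqref{m2}. For $t<2$, use $z^j_t\ge ce^{-2K}U^j_{0,t}1$ and \eqref{m1}.
\fproof

\subsection{Relaxation from an arbitrary configuration}

\noindent{Proof of Proposition \ref{relax}.}\quad
Shift time so that the window is $[0,S]$, with $S\ge2$, and divide by the mass at its left end. The initial configuration $(z^j_0)$ is then $\Fc_0$-measurable with $M_0=1$. It is otherwise arbitrary, and one lake may hold almost all the mass. All estimates below are uniform in this configuration.

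\step{I. The unharvested system.}
Let $u=0$, so that $\E M_t=1$. Put $g_t=\av U^j_{0,t}z^j_0$. Then $\E\|g_t\|\le e^{-b_0t}$. By \eqref{duh},
$$\bar z_t=g_t+r_t+\int_0^te^{(t-s)(A-b)}b\bar z_s\,ds,\qquad r_t=\int_0^t\big(\av U^j_{s,t}-\E U_{s,t}\big)b\bar z_s\,ds .$$
Given $\Fc_s$, the fields $U^j_{s,t}b\bar z_s$ are i.i.d., with pointwise variance at most $C_S(\sup k_{t-s})^2M_s^2$. Hence
$$\sup_{t\le S}\E\|r_t\|\le C_S\int_0^S\min\{1,n^{-1/2}\sup k_s\}\,ds=o_n(1),$$
where $o_n(1)\to0$ as $n\to\infty$ with $S$ fixed. For $n=\infty$, $r=0$. Solving the linear equation for $\bar z$ gives
$$\bar z_t=g_t+r_t+\int_0^te^{(t-s)A}\,b(g_s+r_s)\,ds .$$
Let $m=\int_0^{S/2}\la b,g_s\ra ds$. This scalar is $\Fc_{S/2}$-measurable. Since $m\ge b_0\int_0^1\|g_s\|ds$, Jensen's inequality and \eqref{m1} give $\E[1/m]\le C$. By \eqref{doe},
$$\E\|\bar z_t-m\|\le Ce^{-cS}+o_n(1),\qquad S/2\le t\le S .$$
With $\tilde\eta^j=\int_{S/2}^SU^j_{s,S}b\,ds$, we have
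$$z^j_S-m\tilde\eta^j=U^j_{S/2,S}z^j_{S/2}+\int_{S/2}^SU^j_{s,S}\,b(\bar z_s-m)\,ds .$$
Therefore $\E\av\|z^j_S-m\tilde\eta^j\|\le Ce^{-cS}+o_n(1)$. Also $\E\|\eta^j_S-\tilde\eta^j\|\le Ce^{-cS}$. So
\begin{equation}\label{close}
\av\|z^j_S/m-\eta^j_S\|
\end{equation}
is arbitrarily small in probability if first $S$ and then $n$ is large.

\step{II. The harvested system.}
Let $z^0$, with mass $M^0$, be the unharvested solution with the same initial configuration, and let $m$ be as in Step I. Then $z\le z^0$, so $\av\|z^{0,j}_t-z^j_t\|=M^0_t-M_t$. This process differs by a local martingale from the cumulative harvest
$$\mathcal{K}_t=\int_0^t\av\|u^j_sz^j_s\|\,ds\le C\sup_sM^0_s\int_0^tf_s\,ds .$$
Stop when $\mathcal{K}$ reaches $\eps_1^2$, and use $P(\sup M^0>L)\le1/L$. For all $\eps_1,L>0$, we obtain
$$P(M^0_S-M_S>\eps_1)\le\eps_1+P(\mathcal{K}_S\ge\eps_1^2)\le\eps_1+\frac1L+\frac{CL\delta_0}{\eps_1^2}.$$
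So if $\delta_0$ is small, \eqref{close} is small in probability for the harvested system too.

Since $\av\|\eta^j_S\|\to1$ in $L^1(P)$, the ratio $M_S/m$ is close to $1$ in probability. Hence $\av\|w^j_S-\eta^j_S\|$ is small in probability. It is bounded by the uniformly integrable variable $1+\av\|\eta^j_S\|$, so its mean is small.
\fproof

\section{The tail of the backward adjoint field and the finite-size drift}

\subsection{A Kesten-type theorem for the adjoint field}

Write $\xi=\xi_0$ and $U_t=U_{0,t}$. For $z\in\Cc$ and $v\in L^1(\pi)$, let
$$\Theta(z,v)=\E\big[\la\xi-1,v\ra(1-e^{-\la\xi,z\ra})\big]=-\E\big[\la\xi-1,v\ra e^{-\la\xi,z\ra}\big].$$
The next result is an analogue, in Laplace transform form, of the tail theorems of Kesten \cite{Ke} and Goldie \cite{Go}. The proof adapts the Choquet--Deny argument for the renewal theorem, as in \cite[Chapter XI]{Fe}. No compactness of the unit sphere of $\Cc$ is needed.

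\begin{proposition}\label{tail}
We have $|\Theta(z,v)|\le C\omega(\|z\|)\|v\|$. As $\eps\to0$, $\Theta(\eps z,b)/\omega(\eps)$ converges to a limit $H(z)$, uniformly on bounded subsets of $\Cc$. The function $H$ is homogeneous of degree $\alpha-1$, satisfies $|H(z)-H(z')|\le C\|z-z'\|^{\alpha-1}$, and $\E H(\eta_0)>0$.
\end{proposition}

By dominated convergence, the limit \eqref{gamma} then exists, and $\gamma=\E H(\eta_0)\in(0,\infty)$.

\medskip
\dproof
\step{I. The case $\mu>2$.}
Take $2<\beta<\mu\wedge3$. We have $1-e^{-r}\le r$ and $|1-e^{-r}-r|\le r^{\beta-1}$. By Lemma \ref{mom}, all claims but the last hold with the linear function $H(z)=\E[\la\xi-1,b\ra\la\xi,z\ra]$. Since $\xi$ and $\eta_0$ have the same law, $\E H(\eta_0)=H(1)=\E[\la\eta_0-1,b\ra\|\eta_0\|]$. Now
$$d\|\eta_t\|=\la b,1-\eta_t\ra dt+\la\sigma,\eta_t\ra dW_t+\int\la\theta(\cdot,e),\eta_{t-}\ra\tilde N(dt,de).$$
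It\^o's formula for $\|\eta_t\|^2$ and stationarity give
$$\E H(\eta_0)=\frac12\,\E\Big[\la\sigma,\eta_0\ra^2+\int\la\theta(\cdot,e),\eta_0\ra^2\nu(de)\Big]>0 .$$
From now on $\mu\le2$.

\step{II. A renewal equation.}
The functions $z\mapsto(\E\|U_kz\|^\mu)^{1/\mu}$ are uniformly Lipschitz and comparable to $\|z\|$, by Lemma \ref{mom} and Minkowski's inequality. Since $\Cc$ is separable, a subsequence of $N^{-1}\sum_{k<N}\E\|U_kz\|^\mu$ converges pointwise. Its limit $h_0$ is homogeneous of degree $\mu$, the function $h_0^{1/\mu}$ is Lipschitz, and
$$h_0(z)\asymp\|z\|^\mu,\qquad\E\,h_0(U_1z)=h_0(z).$$

Let $G(r)=\frac12\int_0^r(1-e^{-s})^2ds$ and $F(z)=\E\,G(\la\xi,z\ra)$. The function $F$ is convex and increasing, and $0\le F(z)\le\|z\|$. Since $\la\xi_t,U_tz\ra=\int_t^\infty\la b,U_sz\ra ds$,
$$\Sigma(z):=F(z)-\E F(U_1z)=\E\int_0^1G'(\la\xi_t,U_tz\ra)\,\la b,U_tz\ra\,dt .$$
From $G'(r)\le1\wedge r^{\beta_0}$ and \eqref{m1} we get $0\le\Sigma(z)\le C\min\{\|z\|,\|z\|^{1+\beta_0}\}$. By superadditivity and convexity of $G$, we also have $\Sigma(z)\ge G(\E\int_0^1\la b,U_tz\ra dt)\ge G(c\|z\|)$.

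For $y>0$, let $k_y$ be the first $k\ge0$ with $\|U_kz\|>y$. Using $\Lambda(1)<0$ and then the martingale $h_0(U_kz)$, we find
$$\sum_{k\ge0}\E\big[\|U_kz\|;\,\|U_kz\|>y\big]\le C\,\E\big[\|U_{k_y}z\|;\,k_y<\infty\big]\le Cy^{1-\mu}\|z\|^\mu .$$
Multiply by $\beta_0y^{\beta_0-1}$ and integrate over $(0,1)$. As $1+\beta_0>\mu$, this gives
$$F(z)=\sum_{k\ge0}\E\,\Sigma(U_kz)\le C\|z\|^\mu .$$

Define the Markov kernel $Q\phi(z)=\E[h_0(U_1z)\phi(U_1z)]/h_0(z)$ on $\Cc$. It commutes with dilations. The function $\Upsilon=F/h_0$ is bounded, and
\begin{equation}\label{ren}
\Upsilon-Q\Upsilon=\Sigma/h_0 .
\end{equation}
Let $\mathcal{H}$ be the space of bounded functions $\phi$ on $\Cc$ such that
\begin{itemize}
\item $\phi(z')-\phi(z)\to0$ uniformly as $\|z'-z\|/\|z\|\to0$;
\item $\phi(z)-Q\phi(z)\to0$ as $\|z\|\to0$.
\end{itemize}
If $\|z'-z\|=\eps\|z\|$ with $\eps\le1$, monotonicity and convexity give
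$$F(z')-F(z)\le\eps F(z+|z'-z|/\eps)\le C\eps\|z\|^\mu .$$
Together with \eqref{ren}, this shows that $\Upsilon$ and its dilates belong to $\mathcal{H}$.

\step{III. A maximum principle for $\mathcal{H}$.}
Call an operator $\mathsf{K}$ \textit{typical} if it has an a.e.\ positive kernel and lies in the support of the law of $U_1$ in the Hilbert--Schmidt norm. Then $U_1$ is a.s.\ typical. Let $\rho=\rho(\mathsf{K})$, $\mathsf{e}$ and $\mathsf{e}^*$ be as in \eqref{jen}, with $\|\mathsf{e}\|=1$.

\smallskip
\textit{Claim. Let $\mathsf{K}$ be typical, $\phi\in\mathcal{H}$ and $m=\limsup_{\|z\|\to0}\phi(z)$. For all $N$ and $\eps>0$, there are arbitrarily small $s>0$ such that $\phi(s\rho^i\mathsf{e})>m-\eps$ for $0\le i\le N$.}
\smallskip

Take $z_k$ with $\|z_k\|\to0$ and $\phi(z_k)\to m$, and fix $i$. By \eqref{m1}, the ratio $\|U_iz\|/\|z\|$ and the density $h_0(U_iz)/h_0(z)$ have positive and negative moments bounded uniformly in $z$. It follows that $Q^i\phi(z_k)\to m$ and $Q^i(\phi-m)^+(z_k)\to0$. Hence $Q^i|\phi-m|(z_k)\to0$, and
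\begin{equation}\label{prob}
\phi(U_iz_k)\to m\quad\text{in probability}.
\end{equation}

Put $v_k=U_1z_k/\|z_k\|$. By \eqref{m2} there is $L$, independent of $k$, such that with probability at least $1/2$, $v_k$ belongs to
$$\mathcal{V}=\{v\ge0:\ \|v\|_{L^2(\pi)}\le L,\ \la\mathsf{e}^*,v\ra\ge1/L\}.$$
Given $\eps'>0$, use \eqref{jen} to choose $i_0$ such that $\mathsf{K}^iv$ is within relative $L^1$ distance $\eps'$ of $\rho^i\la\mathsf{e}^*,v\ra\mathsf{e}$, for all $v\in\mathcal{V}$ and $i\ge i_0$. With positive probability, the independent operators $U_{l,l+1}$, $1\le l\le i_0+N$, are so close to $\mathsf{K}$ that the same holds for $U_{1,i+1}v$, with $2\eps'$, for $i_0\le i\le i_0+N$.

The intersection of this event with $\{v_k\in\mathcal{V}\}$ has probability bounded below uniformly in $k$. By \eqref{prob}, for large $k$ it contains an outcome for which $\phi(U_{i+1}z_k)>m-\eps/2$ for all these $i$. If $\eps'$ is small enough, the claim holds with $s=\|z_k\|\la\mathsf{e}^*,v_k\ra\rho^{i_0}$, which tends to $0$ with $k$.

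\step{IV. The function $\Upsilon$ is asymptotically radial and slowly varying.}
Apply the claim to $\phi(z)=\pm(\Upsilon(\rho z)-\Upsilon(z))$ and sum over $i$. The sum telescopes, so $(N+1)(m-\eps)\le2\sup\Upsilon$ for all $N$, and $m\le0$. Thus
\begin{equation}\label{sv}
\Upsilon(\rho z)-\Upsilon(z)\to0\qquad\text{as }\|z\|\to0
\end{equation}
whenever $\rho$ is the spectral radius of a typical operator.

The numbers $\rho>0$ satisfying \eqref{sv} form a closed multiplicative group, which contains $\rho(U_1)$ a.s. Suppose that it is countable. Let $U^h_1$ be obtained by adding the drift $h$ to $W$. By the Cameron--Martin and Fubini theorems, almost surely $\rho(U^h_1)$ lies in the group for a.e.\ $h$. This is impossible, because $U^{h'}_1\ge e^{(h'-h)\sigma_0}U^h_1$ for $h'>h$, so that $h\mapsto\rho(U^h_1)$ is strictly increasing. Hence \eqref{sv} holds for every $\rho>0$, and locally uniformly in $\rho$ by equicontinuity.

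Fix a typical operator, and set $\ell(\eps)=\Upsilon(\eps\mathsf{e})$. By \eqref{sv} and \eqref{m1}, the function $z\mapsto\ell(\|z\|)$ is in $\mathcal{H}$. The functions $\pm(\Upsilon(z)-\ell(\|z\|))$ are therefore in $\mathcal{H}$, and they vanish on the ray of $\mathsf{e}$. The claim gives
\begin{equation}\label{rad}
\Upsilon(z)=\ell(\|z\|)+o(1)\qquad\text{as }\|z\|\to0 .
\end{equation}

\step{V. The function $\ell$ has a positive limit.}
Let $(z_k)$ now be the $Q$-chain started at $1$, with expectation $\E^Q$. Put $\hat z_k=z_k/\|z_k\|$ and $\Delta_k=\log(\|z_{k+1}\|/\|z_k\|)$. By \eqref{m1}, $\E^Q\Delta_k^2\le C$. Let
$$I_k=\E^Q\int_\eps^\infty\Upsilon(\rho\hat z_k)\,\frac{d\rho}\rho .$$
For fixed $\eps$ this is bounded in $k$, because $\Upsilon(z)\le C\min\{1,\|z\|^{1-\mu}\}$. Evaluate \eqref{ren} at $\rho\hat z_k$ and integrate:
$$I_k-I_{k+1}+\E^Q\int_\eps^{\eps e^{\Delta_k}}\Upsilon(\rho\hat z_{k+1})\,\frac{d\rho}\rho=\E^Q\int_\eps^\infty\frac\Sigma{h_0}(\rho\hat z_k)\,\frac{d\rho}\rho .$$
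As $\eps\to0$, uniformly in $k$, the third term on the left is $\ell(\eps)\E^Q\Delta_k+o(1)$, by \eqref{sv} and \eqref{rad}. By the bounds on $\Sigma$, the right side is $c_k+o(1)$, with $c\le c_k\le C$ independent of $\eps$.

Average over $k<N$, and let $N\to\infty$ along a subsequence on which the averages of $\E^Q\Delta_k$ and $c_k$ converge, to $\bar\Delta$ and $\bar c>0$. We get $\ell(\eps)\bar\Delta=\bar c+o(1)$. So $\ell(\eps)\to\ell_0\in(0,\infty)$, that is,
\begin{equation}\label{Fas}
F(z)=\ell_0h_0(z)+o(\|z\|^\mu).
\end{equation}

\step{VI. Conclusion for $\mu\le2$.}
Let $g(z)=\E[e^{-\la\xi,z\ra}-1+\la\xi,z\ra]$. Then $F(z)=g(z)-\frac14g(2z)$ and $0\le g(z)\le\|z\|$, so
$$g(z)=\sum_{k\ge0}4^{-k}F(2^kz).$$
Use \eqref{Fas} and $F(z)\le C\min\{\|z\|,\|z\|^\mu\}$. For $\mu<2$ dominated convergence applies. For $\mu=2$ the terms with $2^k\|z\|>1$ contribute $O(\|z\|^2)$, and about $\log_2(1/\|z\|)$ terms remain. In both cases $g(z)\le C\|z\|\omega(\|z\|)$, and
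$$g_\eps(z):=\frac{g(\eps z)}{\eps\,\omega(\eps)}\to h(z)$$
uniformly on bounded sets. Here $h=\ell_0h_0/(1-2^{\mu-2})$ if $\mu<2$, and $h=\ell_0h_0/\log2$ if $\mu=2$.

The derivative $g'(z)v=\E[\la\xi,v\ra(1-e^{-\la\xi,z\ra})]$ is increasing in $z\ge0$ and in $v\ge0$. For $v\in\Cc$ with $\|v\|=\|z\|$, convexity gives $g'(z)v\le g(z+v)$. By linearity in $v$,
$$|g'(z)v|\le C\omega(\|z\|)\|v\|,\qquad|g'(z)v-g'(z')v|\le g'(|z-z'|)\,|v|\le C\omega(\|z-z'\|)\|v\| .$$
Since $\omega$ is submultiplicative, the functions $g_\eps'$ satisfy the same bounds. So, for fixed $v\in\Cc$, $g_\eps'(z)v$ is within $C_v\,\omega(s)$ of $(g_\eps(z+sv)-g_\eps(z))/s$, uniformly in $\eps$ and $z$. Hence $g'_\eps(z)v$ converges, uniformly on bounded sets, to the one-sided derivative $h'(z)v$.

Set $H(z)=h'(z)b$. It is homogeneous of degree $\alpha-1$. It is H\"older continuous of that order, since $\omega(\eps s)/\omega(\eps)\to s^{\alpha-1}$. By monotonicity,
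$$H(z)\ge h'(z\wedge b)(z\wedge b)=\mu\,h(z\wedge b)>0 .$$
Finally, $\Theta(z,v)=g'(z)v-\la1,v\ra\,\E[1-e^{-\la\xi,z\ra}]$. The last term is at most $\|v\|(1\wedge\|z\|)$ in absolute value, and $\eps/\omega(\eps)\to0$. This proves all the claims.
\fproof

\subsection{The finite-size drift}

\noindent{Proof of Proposition \ref{drift}.}\quad
We drop the index $t$. For $q\in i\R$ we have $\Gamma(1-q)R^{q-1}=\int_0^\infty s^{-q}e^{-sR}ds$. Since the $\xi^j$ are i.i.d.\ and independent of $\Fc_t$,
\begin{equation}\label{lap}
B(q)=-\frac1{\Gamma(1-q)}\int_0^\infty s^{-q}\,\mathcal{D}(s)\,ds,\qquad\mathcal{D}(s)=\av\Big[P_j(s)\,\Theta\Big(\frac{sw^j}n,b\bar w\Big)\Big],
\end{equation}
where $P_j(s)=\E\big[\exp(-\frac sn\sum_{i\ne j}\la\xi^i,w^i\ra)\,\big|\,\Fc_t\big]$.

\step{I. The uniform bound.}
The numbers $\|w^j\|/n$ lie in $[0,1]$ and have average $1/n$. By Proposition \ref{tail} and the properties of $\omega$,
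\begin{equation}\label{sum}
\av\big|\Theta(sw^j/n,v)\big|\le C\omega(s)\,\|v\|\,\av\omega(\|w^j\|/n)\le C\omega(s)\|v\|/\tau_n .
\end{equation}
If $\|w^j\|\le n/2$, then $P_j(s)\le C(1+s)^{-3}$, by the negative moments in Lemma \ref{mom} and Jensen's inequality. At most one index has $\|w^j\|>n/2$. For that index, the second expression for $\Theta$, H\"older's inequality and the negative moments give $|\Theta(sw^j/n,b\bar w)|\le C(1+s)^{-3}$. As $\tau_n\le n$, we obtain
\begin{equation}\label{dom}
\tau_n|\mathcal{D}(s)|\le C(1+s)^{-2}.
\end{equation}
This proves $\tau_n|B(q)|\le C_q$.

\step{II. The limit.}
Suppose that $\E\av\|w^j-\eta^j\|\to0$. The pairs $(\xi^j,\eta^j)$ are i.i.d., with $\E\eta^j=1$ and $\E\la\xi^j,\eta^j\ra=1$. The law of large numbers and the H\"older continuity of $H$ give
$$R\to1,\qquad\|\bar w-1\|\to0,\qquad\av H(w^j)\to\gamma\qquad\text{in }L^1(P).$$
Comparison with $\eta^j$ also gives
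\begin{equation}\label{ui}
\lim_{L\to\infty}\limsup_n\ \E\,\av\big[\|w^j\|\,1_{\{\|w^j\|>L\}}\big]=0 .
\end{equation}
In particular $\max_j\|w^j\|/n\to0$ in probability. Hence, for fixed $s$,
$$\max_j|P_j(s)-e^{-s}|\le s\,\E\big[|R-1|\,\big|\,\Fc_t\big]+s\max_j\|w^j\|/n\to0$$
in probability. By \eqref{sum}, we may therefore replace $P_j(s)$ by $e^{-s}$, and $b\bar w$ by $b$, in $\tau_n\mathcal{D}(s)$.

By Proposition \ref{tail}, $\tau_n\Theta(sw/n,b)\to s^{\alpha-1}H(w)$ uniformly for $\|w\|\le L$, and both sides are bounded by $C_s(1+\|w\|)$. With \eqref{ui}, this shows that
$$\tau_n\mathcal{D}(s)\to\gamma\,s^{\alpha-1}e^{-s}\qquad\text{in probability}.$$
By \eqref{dom} we may pass to the limit in \eqref{lap}, in $L^1(P)$. The result follows from $\int_0^\infty s^{\alpha-1-q}e^{-s}ds=\Gamma(\alpha-q)$.
\fproof

\appendix
\section{Some results on positive operators}

\textbf{(i)} \textit{Intrinsic ultracontractivity} \cite{DS}. Let $D$ be a bounded smooth domain and $a+b$ a bounded potential. Then $\varphi$ is comparable to the distance to $\partial D$. In particular $\varphi$ is bounded and $\log\varphi\in L^1(D)$. The semigroup $e^{tA}$ has a symmetric density $k_t$ with respect to $\pi$, and for every $t_0>0$,
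\begin{equation}\label{iu}
0<c_{t_0}\le k_t(x,x')\le C_{t_0}<\infty,\qquad t\ge t_0,\quad x,x'\in D .
\end{equation}
By Doeblin's argument, it follows that
\begin{equation}\label{doe}
\|e^{tA}g-\la g,1\ra\|\le Ce^{-ct}\|g\|,\qquad g\in L^1(\pi).
\end{equation}

\noindent\textbf{(ii)} \textit{Jentzsch's theorem} \cite[Chapter V]{Sch}. Let $\mathsf{K}$ be a compact integral operator on $L^2(\pi)$ with an a.e.\ positive kernel. Its spectral radius $\rho=\rho(\mathsf{K})$ is a positive, algebraically simple eigenvalue, and all other eigenvalues have smaller modulus. The corresponding eigenfunctions $\mathsf{e}$ of $\mathsf{K}$ and $\mathsf{e}^*$ of $\mathsf{K}^*$ are a.e.\ positive. If $\la\mathsf{e}^*,\mathsf{e}\ra=1$, then
\begin{equation}\label{jen}
\rho^{-i}\mathsf{K}^i\to\la\mathsf{e}^*,\cdot\,\ra\,\mathsf{e}\qquad\text{in operator norm as }i\to\infty .
\end{equation}

\end{document}
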